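# Strong convergence of inexact forward–backward algorithms for a class of subanalytic problems in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable metric inexact linesearch forward–backward algorithm on $\mathbb R^N\times L^2$. The objective has three terms: a smooth, possibly nonconvex function of the finite-dimensional variable and of finitely many linear measurements, a convex function of the finite-dimensional variable, and a convex integral functional. The smooth term is analytic or, more generally, locally definable, and the other data satisfy subanalyticity and boundedness conditions. The metrics are uniformly bounded, and the proximal errors are relative up to a term with summable square roots. If the integrand is uniformly convex of order $q\in[2,3)$, we prove that every bounded sequence of iterates has finite length and converges in norm to a stationary point. Neither compactness nor a Kurdyka–Łojasiewicz inequality is assumed. The finite-length theorem of Bonettini, Prato, and Rebegoldi is the case in which the $L^2$ component is absent. The range of $q$ is sharp: for the integrand $|\xi|^q/q$ with rational $q\in(1,2)\cup[3,\infty)$, we construct bounded sequences of iterates that do not converge, even weakly. The smooth term in these examples is analytic, except for $q=3$, where it is $C^\infty$ and definable.

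**Key words.** forward–backward algorithms, nonconvex optimization, integral functionals, Kurdyka–Łojasiewicz inequality, o-minimal structures

**AMS subject classifications.** 65K10, 90C26, 90C48, 32B20

## 1. Introduction.

Variational models for inverse problems often take the form

$$\min_{x\in\mathcal H}\ f(x)\equiv f_0(x)+f_1(x),\tag{1.1}$$

where $\mathcal H$ is a Hilbert space, $f_0$ is smooth but possibly nonconvex, and $f_1$ is convex but possibly nonsmooth. The variable metric inexact linesearch algorithm (VMILA) of [6] addresses (1.1) by computing an approximate forward–backward (FB) point and backtracking along the resulting direction.

For $\mathcal H=\mathbb R^N$, Bonettini, Prato, and Rebegoldi [8, Theorem 8] proved that bounded VMILA sequences have finite length if $f_0$ is analytic with Lipschitz gradient, $f_1$ is subanalytic, and the absolute or relative tolerances have summable square roots. Their proof applies the Kurdyka–Łojasiewicz (KL) inequality to a surrogate of $f$ built from the FB envelope [19]. A constant relative tolerance was later allowed in [9]. More general schemes, which relax the conditions of [2], were developed in [7] and recently by Xu, Li, and Pong [21]. All these results are finite-dimensional.

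In many applications the data are finite, but the unknown is a function. Two ingredients of the above theory then disappear: bounded sequences need not have strong cluster points, and analyticity of the data no longer implies the KL inequality. The abstract theory in Hilbert spaces [4, 12] takes the KL inequality as a hypothesis, and a strongly convergent subsequence is commonly assumed as well [12, 14]. The Łojasiewicz–Simon inequality [18] concerns analytic energies with a Fredholm Hessian, so it does not directly cover active pointwise constraints or $L^1$ terms. Results for concrete nonsmooth classes include linear convergence for convex sparse problems in $\ell^2$ [13], subsequential convergence for nonconvex problems in function spaces [3, 16], and convergence under quadratic growth conditions [3].

Our aim is to extend [8, Theorem 8] to objectives on $\mathbb R^N\times L^2(T;\mathbb R^n)$ of the form

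$$f(u,w)=\Phi(u,Kw)+g(u)+\int_T\psi(t,w(t))\,dt,\qquad Kw=\int_T\kappa(t)w(t)\,dt\in\mathbb R^m.\tag{1.2}$$

Here $\Phi$ is analytic or locally definable, $g$ and $\psi(t,\cdot)$ are convex and may take the value $+\infty$, and $g,\kappa,\psi$ satisfy the subanalyticity and boundedness conditions of section 2.2. We prove the following.

- If $\psi$ is uniformly convex of order $q\in[2,3)$, then $f$ satisfies a KL inequality uniformly on every bounded set (Theorem 2). The stationary points may be degenerate and nonisolated.
- In this case, bounded VMILA sequences have finite length and converge in norm to a stationary point (Theorem 4). The tolerance may be a constant relative one plus a term with summable square roots.
- For $\psi(\xi)=|\xi|^q/q$ with rational $q>1$ outside $[2,3)$, both finite length and weak convergence can fail, even with exact proximal steps (Theorem 3). The function $\Phi$ in the counterexamples is analytic unless $q=3$.

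To our knowledge, neither the KL inequality for the class (1.2) nor the threshold $q=3$ was known. The threshold arises because the inverse of $\psi'$ behaves like $|p|^{1/(q-1)}$, whose derivative is locally square integrable exactly when $q<3$. Our main technical step, Lemma 3, establishes a directional form of this integrability for general vector-valued integrands.

Several tools are borrowed. The use of an envelope as a surrogate comes from [8, 19], and our conjugate formula for it is in the spirit of Toland duality [20]. Parametric integrals are handled with the theorem of Comte, Lion, and Rolin [10]; results of this kind were applied to finite-dimensional stochastic problems in [5]. The selection of a curve of nearly minimal slope is Kurdyka's argument [15]; see also [4]. Applying the KL inequality at the exact proximal point is an idea of [7, 9], and we claim no novelty for the relaxed tolerance in finite dimension.

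Section 2 states the assumptions and proves the KL inequality. Section 3 contains the algorithm, the counterexamples, and the convergence analysis. Section 4 gives an application, and section 5 concludes.

## 2. Problem description and preliminaries.

### 2.1. Notation.

We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for Hilbert norms and inner products. For $\mu\ge1$, $\mathcal M_\mu$ is the set of self-adjoint operators with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=\langle Dx,x\rangle$. The convex indicator of a set $U$ is $\iota_U$. The letters $c,C$ denote positive constants that may change from line to line.

The symbol $\partial f$ denotes the Fréchet subdifferential. It equals $\nabla f_0+\partial f_1$ for every splitting of $f$ into a differentiable and a convex term. A point $x$ is *stationary* if $0\in\partial f(x)$.

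A set or function is *globally subanalytic* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. We call it *definable* if it is definable in the larger o-minimal structure $\mathbb R_{\rm an,exp}$; see [11]. Semialgebraic sets, bounded subanalytic sets, and restrictions of analytic functions to compact boxes are globally subanalytic.

### 2.2. Problem description.

Let $T\subset\mathbb R^d$ be bounded and subanalytic, and let $\mathcal H=\mathbb R^N\times L^2(T;\mathbb R^n)$. We allow $T=\emptyset$, $N=0$, and $m=0$. The first assumption concerns the splitting used by the algorithm.

**ASSUMPTION 1.**

(i) $f_1:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous (lsc).

(ii) $f_0$ is Fréchet differentiable on an open set containing $\overline{\operatorname{dom}f_1}$, and $\nabla f_0$ is Lipschitz continuous on bounded subsets of $\overline{\operatorname{dom}f_1}$.

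The second assumption concerns only the sum $f=f_0+f_1$.

**ASSUMPTION 2.** The function $f$ has the form (1.2), with the following data.

(i) $g:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex, lsc, and subanalytic.

(ii) $\Phi$ is $C^1$ on an open set $\Omega\supseteq\overline{\operatorname{dom}g}\times\mathbb R^m$, and is definable on every compact box in $\Omega$. This holds, in particular, if $\Phi$ is analytic on $\Omega$.

(iii) $\kappa:T\to\mathbb R^{m\times n}$ is bounded and globally subanalytic.

(iv) $\psi:T\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is globally subanalytic. Each $\psi(t,\cdot)$ is proper, convex, and lsc, with a minimizer $\xi_0(t)$ such that $\xi_0(t)$ and $\psi(t,\xi_0(t))$ are bounded on $T$. There are $c_0>0$ and $q\ge2$ such that

$$\psi(t,\xi')\ge\psi(t,\xi)+p^T(\xi'-\xi)+c_0|\xi'-\xi|^q\tag{2.1}$$

for all $t,\xi,\xi'$ and all $p\in\partial_\xi\psi(t,\xi)$.

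**ASSUMPTION 3.** The order of uniform convexity in (2.1) satisfies $q<3$.

For $T=\emptyset$ and $m=0$, these assumptions follow from those of [8, Theorem 8(ii)] by taking $\Phi=f_0$ and $g=f_1$. Throughout the paper we set

$$\gamma=\frac1{q-1},\qquad \mathcal I(w)=\int_T\psi(t,w(t))\,dt.$$

Thus $2\le q<3$ means $\frac12<\gamma\le1$.

### 2.3. Basic results from convex analysis and o-minimal geometry.

Let $\psi^*(t,\cdot)$ denote the convex conjugate of $\psi(t,\cdot)$.

**LEMMA 1.** *Under Assumption 2(iv), $\psi^*(t,\cdot)$ is finite and $C^1$, and its gradient $J(t,\cdot)$ satisfies*

$$|J(t,p)-J(t,p')|\le A|p-p'|^\gamma,\qquad A=(2c_0)^{-\gamma}.\tag{2.2}$$

*The functional $\mathcal I$ is proper, convex, lsc, bounded below, and coercive on $L^2$. Moreover, $p\in\partial\mathcal I(w)$ if and only if $w(t)=J(t,p(t))$ almost everywhere.*

*Proof.* Taking $\xi=\xi_0(t)$ and $p=0$ in (2.1) shows that $\psi(t,\cdot)$ grows superlinearly. Hence $\xi\mapsto\psi(t,\xi)-p^T\xi$ has a minimizer for every $p$. If $\xi,\xi'$ are minimizers for $p,p'$, adding two copies of (2.1) gives $2c_0|\xi-\xi'|^q\le|p-p'||\xi-\xi'|$. The minimizer is therefore unique, equals $\nabla_p\psi^*(t,p)$, and satisfies (2.2).

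The properties of $\mathcal I$ follow from the same growth bound and Fatou's lemma. If $p\in L^2$, then $J(\cdot,p(\cdot))\in L^2$ because $|J(t,p)|\le|\xi_0(t)|+A|p|^\gamma$. By pointwise minimization, this function is the unique minimizer of $\mathcal I-\langle p,\cdot\rangle$. ∎

We use the following standard facts [11].

- **(D1)** Sets and functions obtained from definable ones by first-order formulas, such as suprema, inverses, and derivatives, are definable. The same holds in the globally subanalytic class.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** Let $F_a:S_a\to\mathbb R^l$, with $S_a\subseteq\mathbb R$, be a definable family. There is $N_0$, independent of $a$, such that $S_a$ is a union of at most $N_0$ points and $N_0$ open intervals, on each of which every component of $F_a$ is $C^1$, monotone, and of constant sign (positive, negative, or zero).

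**THEOREM 1** (Comte, Lion, and Rolin [10]). *Let $\{Y_a\}$ be a globally subanalytic family of subsets of $\mathbb R^l$. The set of parameters with $|Y_a|<\infty$ is globally subanalytic. On this set, $|Y_a|$ is a polynomial in globally subanalytic functions of $a$ and their logarithms.*

Applied to the region under a graph, Theorem 1 shows that $a\mapsto\int_TF(a,t)\,dt$ is definable if $F$ is globally subanalytic with values in $[0,+\infty]$. Taking positive and negative parts gives the same conclusion for real-valued globally subanalytic $F$ that are integrable in $t$.

### 2.4. The Kurdyka–Łojasiewicz property.

Local KL inequalities cannot be patched together over a noncompact set, so we work with a uniform version.

**DEFINITION 1.** The function $f$ has the *KL property on bounded sets* if, for every bounded $\mathcal B\subset\mathcal H$ and every $\bar f\in\mathbb R$, there are $\upsilon>0$ and a continuous nondecreasing $\sigma:(0,\upsilon)\to(0,\infty)$ such that $\int_0^\upsilon dr/\sigma(r)<\infty$ and

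$$\operatorname{dist}(0,\partial f(x))\ge\sigma(f(x)-\bar f)\quad\text{whenever } x\in\mathcal B,\ \ \bar f<f(x)<\bar f+\upsilon.\tag{2.3}$$

This is the usual KL inequality with the concave desingularizing function $r\mapsto\int_0^r ds/\sigma(s)$.

### 2.5. A partial forward–backward envelope.

Suppose that Assumption 2 holds, and fix a bounded set $\mathcal B$ and a level $\bar f$. The function $\Phi$ is bounded on bounded subsets of $\overline{\operatorname{dom}g}\times\mathbb R^m$, and $\mathcal I$ is bounded below. Hence there is $R$ such that $|u|$, $|Kw|$, and $g(u)$ are at most $R$ whenever $(u,w)\in\mathcal B$ and $f(u,w)<\bar f+1$. After enlarging $R$, the sets

$$U=\{u:\ |u|\le R,\ g(u)\le R\},\qquad Z=U\times\{v\in\mathbb R^m:\ |v|\le R\}$$

are nonempty, compact, and convex. The graph of $g|_U$ is bounded and subanalytic, so $U$, $Z$, and $g|_U$ are definable.

Put $G=g+\frac12|\cdot|^2+\iota_U$ and $\Theta(z)=\Phi(z)-\frac12|u|^2$ for $z=(u,v)$. Then $\nabla G^*$ is $1$-Lipschitz. Covering $Z$ by the interiors of finitely many boxes in $\Omega$ shows that $\Theta$ and $\nabla\Theta$ are definable on $Z$. For $\eta=(\eta_u,\eta_v)\in\mathbb R^{N+m}$, let

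$$\Psi(\eta)=G^*(\eta_u)+\int_T\psi^*(t,\kappa(t)^T\eta_v)\,dt.$$

By Theorem 1 and dominated convergence, $\Psi$ is definable and $C^1$, with

$$\nabla\Psi(\eta)=\Big(\nabla G^*(\eta_u),\ \int_T\kappa(t)J(t,\kappa(t)^T\eta_v)\,dt\Big).$$

For $z\in Z$, define

$$\eta(z)=-\nabla\Theta(z),\qquad \mathcal F(z)=\Theta(z)+\eta(z)^Tz-\Psi(\eta(z)),\qquad \zeta(z)=z-\nabla\Psi(\eta(z)).\tag{2.4}$$

We call $\mathcal F$ the *partial FB envelope*. It is the value obtained by linearizing $\Phi$ at $z$, adding a proximal term in $u$ only, and minimizing over $U\times L^2$. Since there is no proximal term in $w$, it depends on finitely many variables.

When $q>2$, the map $J$ need not be Lipschitz, and (2.2) bounds $|\zeta|$ only by a fractional power of the slope of $f$. We therefore measure $\zeta$ in an adapted way. Set

$$\omega(t,p,a)=\sup_{e\ne0}\frac{|a^T(J(t,p+e)-J(t,p))|}{|e|},$$

$$\mathcal N(\eta,\nu)=\Big(|\nu_u|^2+\int_T\omega\big(t,\kappa(t)^T\eta_v,\kappa(t)^T\nu_v\big)^2dt\Big)^{1/2},$$

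$$\chi(z)=\sup\{|\nu^T\zeta(z)|:\ \mathcal N(\eta(z),\nu)\le1\}.$$

These functions take values in $[0,+\infty]$, and $\mathcal N$ is absolutely homogeneous in $\nu$. By (D1), $\omega$ is globally subanalytic. Hence $\mathcal N$, $\chi$, and $\mathcal F$ are definable.

**LEMMA 2.** *Suppose that Assumption 2 holds. There is $C_0>0$ such that, if $x=(u,w)$, $z=(u,Kw)\in Z$, $e\in\partial f(x)$, and $\|e\|\le1$, then*

$$0\le f(x)-\mathcal F(z)\le C_0\|e\|^{1+\gamma},\qquad \chi(z)\le\|e\|.$$

*Proof.* Let $\eta=\eta(z)$, and consider the convex function

$$Q(u',w')=G(u')+\mathcal I(w')-\eta^T(u',Kw').$$

Since $\partial g(u)+u\subseteq\partial G(u)$, we have $e=(e_u,e_w)\in\partial Q(x)$. By Lemma 1,

$$u=\nabla G^*(\eta_u+e_u),\qquad w(t)=J(t,\kappa(t)^T\eta_v+e_w(t)).$$

The same formulas with $e=0$ give the minimizer $\hat x=(\hat u,\hat w)$ of $Q$. It satisfies $Q(\hat x)=-\Psi(\eta)$ and $(\hat u,K\hat w)=\nabla\Psi(\eta)$. Consequently,

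$$0\le f(x)-\mathcal F(z)=Q(x)-Q(\hat x)\le\langle e,x-\hat x\rangle.$$

By (2.2) and Hölder's inequality, $\|x-\hat x\|\le C_0\|e\|^\gamma$, which proves the first claim. If $\mathcal N(\eta,\nu)\le1$, then

$$\begin{aligned}|\nu^T\zeta(z)|&=\Big|\nu_u^T(u-\hat u)+\int_T(\kappa^T\nu_v)^T(w-\hat w)\,dt\Big|\\&\le|\nu_u||e_u|+\int_T\omega(t,\kappa^T\eta_v,\kappa^T\nu_v)\,|e_w|\,dt\le\|e\|\end{aligned}$$

by the Cauchy–Schwarz inequality. ∎

The next lemma will show that bounded definable curves have finite $\mathcal N$-length. It is the only step of the proof of the KL inequality that needs $q<3$.

**LEMMA 3.** *Suppose that Assumptions 2(iv) and 3 hold. Let $S$ be a bounded open interval. Let $p:T\times S\to\mathbb R^n$ be definable and $C^1$ in its second variable, with $|\dot p|\le V$, where $V>0$ and $\dot p=\partial p/\partial s$. Then*

$$\sup_{t\in T}\int_S\omega(t,p(t,s),\dot p(t,s))^2\,ds<\infty.$$

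*Proof.* If $\gamma=1$, the integrand is at most $(AV)^2$. Assume $\gamma<1$. For $\Lambda>0$, set

$$S_{t,\Lambda}=\{s\in S:\ \omega(t,p(t,s),\dot p(t,s))>\Lambda\},\qquad \rho=(AV/\Lambda)^{1/(1-\gamma)}.$$

We claim that

$$|S_{t,\Lambda}|\le C\rho,\quad\text{with $C$ independent of $t$ and $\Lambda$.}\tag{2.5}$$

We omit $t$ from the arguments. By (D2), we can choose $e\ne0$, definably in $(t,\Lambda,s)$ for $s\in S_{t,\Lambda}$, such that

$$|\dot p^TE|>\Lambda|e|,\qquad\text{where } E=J(p+e)-J(p).$$

Since $|E|\le A|e|^\gamma$, this forces $|e|\le\rho$. Define

$$j=J(p),\qquad B=\psi^*(p+e)-\psi^*(p)-j^Te.$$

Convexity and (2.2) give $0\le B\le A|e|^{1+\gamma}$.

Apply (D3) to the family $(e,j,B)$ with parameters $(t,\Lambda)$. Let $S'$ be one of the at most $N_0$ resulting intervals, and let $\ell$ be its length. On $S'$ we have $\dot B=\dot p^TE+\dot e^TE-e^T\frac{dj}{ds}$, and therefore

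$$\Lambda<\frac{|\dot B|}{|e|}+A|e|^{\gamma-1}|\dot e|+\Big|\frac{dj}{ds}\Big|.\tag{2.6}$$

We integrate each term over $S'$, using monotonicity. The first term vanishes if $B\equiv0$. Otherwise $B>0$ and $1/|e|\le(A/B)^{1/(1+\gamma)}$, so

$$\int_{S'}\frac{|\dot B|}{|e|}\,ds\le A^{\frac1{1+\gamma}}\int_{S'}|\dot B|\,B^{-\frac1{1+\gamma}}\,ds\le\frac{1+\gamma}{\gamma}A\rho^\gamma.$$

For the second term, we sum over the components $e_i$ that do not vanish on $S'$:

$$\int_{S'}|e|^{\gamma-1}|\dot e|\,ds\le\sum_i\int_{S'}|e_i|^{\gamma-1}|\dot e_i|\,ds\le\frac n\gamma\rho^\gamma.$$

Each component of $j$ is monotone and has oscillation at most $A(V\ell)^\gamma$ on $S'$. So the third term has integral at most $nA(V\ell)^\gamma$.

Thus (2.6) yields $\Lambda\ell\le C(\rho^\gamma+\ell^\gamma)$. As $\Lambda=AV\rho^{\gamma-1}$, this becomes

$$\ell/\rho\le C\big(1+(\ell/\rho)^\gamma\big).$$

Since $\gamma<1$, the ratio $\ell/\rho$ is uniformly bounded. Summing over the intervals proves (2.5). Finally,

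$$\int_S\omega^2\,ds=\int_0^\infty2\Lambda|S_{t,\Lambda}|\,d\Lambda\le|S|+C\int_1^\infty\Lambda^{1-\frac1{1-\gamma}}\,d\Lambda,$$

and the last integral converges because $\gamma>\frac12$. ∎

**THEOREM 2.** *Under Assumptions 2 and 3, $f$ has the KL property on bounded sets.*

*Proof.* Fix $\mathcal B$ and $\bar f$, and consider the definable function

$$b(r)=\min\big\{1,\ \inf\{\chi(z):\ z\in Z,\ \mathcal F(z)=\bar f+r\}\big\},\qquad r>0,$$

where $\inf\emptyset=+\infty$. We first show that, on some interval $(0,r_0)$, $b$ has a positive, continuous, nondecreasing minorant $b_0$ such that $1/b_0$ is integrable. We decrease $r_0$ whenever necessary.

By (D3), $b$ is continuous and monotone near $0$. If $b(0^+)>0$, a constant $b_0$ suffices. Suppose that $b(0^+)=0$. Then $b$ is nondecreasing and less than $1$ near $0$. By (D2), there is a definable curve $z(r)\in Z$ with

$$\mathcal F(z(r))=\bar f+r,\qquad \chi(z(r))\le b(r)+r.$$

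By (D3), both $z(r)$ and $\eta(r):=\eta(z(r))$ are $C^1$ on $(0,r_0)$. When we differentiate $\mathcal F(z(r))$ using (2.4), the terms containing $\dot z$ cancel, and we obtain

$$1=\zeta(z(r))^T\dot\eta(r).\tag{2.7}$$

In particular, $\dot\eta\ne0$. By (D3), we may assume that one fixed coordinate of $\dot\eta$ has the largest modulus throughout $(0,r_0)$. Take the corresponding coordinate of $\eta$ as a new parameter $s$. It ranges over a bounded open interval, and the reparametrized curve is definable, $C^1$, and has speed at most $\sqrt{N+m}$.

Lemma 3, applied to $p(t,s)=\kappa(t)^T\eta_v(s)$, and Tonelli's theorem give $\int\mathcal N(\eta,d\eta/ds)^2\,ds<\infty$. By the Cauchy–Schwarz inequality and homogeneity,

$$\int_0^{r_0}\mathcal N(\eta(r),\dot\eta(r))\,dr<\infty.$$

Whenever the integrand is finite, (2.7) and the definition of $\chi$ imply $1\le(b(r)+r)\,\mathcal N(\eta(r),\dot\eta(r))$. Note that the integrand cannot vanish, since (2.7) would then give $\chi(z(r))=+\infty$. Hence $1/(b(r)+r)$ is integrable. The function $b(r)-r$ has constant sign near $0$, and $1/r$ is not integrable, so $b(r)\ge r$ near $0$. Therefore $1/b(r)\le2/(b(r)+r)$, and we may take $b_0=b$.

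Now let $\upsilon=\min\{1,r_0\}$. Take $x=(u,w)\in\mathcal B$ with $r=f(x)-\bar f\in(0,\upsilon)$, and let $e\in\partial f(x)$. Then $z=(u,Kw)\in Z$. If $\|e\|\le1$ and $C_0\|e\|^{1+\gamma}\le r/2$, Lemma 2 gives $\mathcal F(z)-\bar f\in[r/2,r]$ and $\|e\|\ge\chi(z)\ge b_0(r/2)$. In all cases, therefore, (2.3) holds with

$$\sigma(r)=\min\Big\{1,\ \Big(\frac r{2C_0}\Big)^{\frac1{1+\gamma}},\ b_0(r/2)\Big\},$$

whose reciprocal is integrable. ∎

## 3. Algorithm and convergence analysis.

### 3.1. Description of the algorithm.

We use [8, Algorithm 3.1], now formulated in $\mathcal H$.

**Algorithm 3.1 (VMILA).** Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$, $\beta,\delta\in(0,1)$, and $x^{(0)}\in\operatorname{dom}f_1$. For $k=0,1,\dots$, stop if $x^{(k)}$ is stationary, and otherwise proceed as follows.

1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in\mathcal M_\mu$. Denote by $y^{(k)}$ the minimizer of
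$$h^{(k)}(y)=\langle\nabla f_0(x^{(k)}),y-x^{(k)}\rangle+\frac1{2\alpha_k}\|y-x^{(k)}\|_{D_k}^2+f_1(y)-f_1(x^{(k)}).$$
2. Find $\tilde y^{(k)}$ with $h^{(k)}(\tilde y^{(k)})<0$ and $h^{(k)}(\tilde y^{(k)})-h^{(k)}(y^{(k)})\le\epsilon_k$.
3. Put $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.
4. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that $f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})+\beta\lambda h^{(k)}(\tilde y^{(k)})$.
5. Let $x^{(k+1)}$ be whichever of $\tilde y^{(k)}$ and $x^{(k)}+\lambda_kd^{(k)}$ has the smaller objective value, taking the latter in case of a tie.

The linesearch terminates, as estimate (3.7) below shows. If the algorithm stops, there is nothing to prove, so the convergence results concern infinite sequences.

**ASSUMPTION 4.** There are $\tau\ge0$ and $\bar\epsilon_k\ge0$ such that

$$\epsilon_k\le-\frac\tau2h^{(k)}(\tilde y^{(k)})+\bar\epsilon_k,\qquad\sum_k\sqrt{\bar\epsilon_k}<\infty.$$

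This includes both alternatives of [8, Assumption 4] and the constant relative tolerance of [9].

### 3.2. Limitations of the KL framework in $L^2$.

The integrand $|\xi|^q/q$, with $q$ rational, satisfies Assumptions 2(iv) and 3 when $2\le q<3$. We now show that convergence can fail for every other rational $q>1$.

**THEOREM 3.** *Let $q\in(1,2)\cup[3,\infty)$ be rational, $T=(0,2\pi)$, $n=1$, and $\psi(t,\xi)=|\xi|^q/q$. There are $\Phi$ and $\kappa$ satisfying Assumption 2(ii)–(iii) such that $f_0=\Phi\circ K$ has a globally Lipschitz gradient, $f=f_0+\mathcal I\ge0$, and the following statements hold with $f_1=\mathcal I$.*

(i) *Some bounded sequence generated by Algorithm 3.1 on $L^2(T)$, with $\epsilon_k=0$, $D_k=I$, and constant $\alpha_k$, has infinite length.*

(ii) *Regard $f$ as a function on $\mathbb R\times L^2(T)$ that does not depend on the first variable. For every $\mu>1$, some bounded sequence generated by Algorithm 3.1 with $\epsilon_k=0$ fails to converge weakly.*

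*The function $\Phi$ is analytic if $q\ne3$, and is $C^\infty$ and definable if $q=3$.*

*Proof of* (i) *for $1<q<2$.* Take $\Phi=0$, $\kappa=0$, and $\alpha_k=1$. Then $w^{(k)}(t)=\Pi^k(w^{(0)}(t))$, where $\Pi$ is the scalar proximal map of $\psi$. For $\xi\ge0$ we have $\Pi(\xi)+\Pi(\xi)^{q-1}=\xi$. Hence $\Pi^k(\xi)$ decreases to $0$, and $\Pi^k(\xi)\ge\xi-k\xi^{q-1}$.

Starting from $k_1=0$, choose recursively $a_j\ge1$ and $k_{j+1}>k_j$ such that $k_ja_j^{q-2}\le\frac14$ and $\Pi^{k_{j+1}}(a_j)\le a_j/4$. Let $w^{(0)}$ equal $a_j$ on disjoint intervals of lengths $(ja_j)^{-2}$, and $0$ elsewhere. Then $w^{(0)}\in L^2$, the sequence is bounded, and $\|w^{(k_j)}-w^{(k_{j+1})}\|\ge1/(2j)$. So the length is infinite.

*Proof of* (i) *for $q\ge3$.* Here $\gamma\le\frac12$ and $J(p)=\operatorname{sgn}(p)|p|^\gamma$.

*Step 1: the data.* Let $a=\int_T|\cos t|^{1+\gamma}dt$, and set

$$\kappa(t)=\frac1a(\cos t,\sin t)^T,\qquad\Phi(v)=a\Big(\frac12-\frac1q\Big)-\frac a2|v|^2+P(v_2).$$

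If $q>3$, take $P(s)=\sin^Ms$, with $M$ even and $M(\frac12-\gamma)>q$. If $q=3$, take $P(s)=\exp(-s^{-4})$ and $P(0)=0$. In both cases $P''$ is bounded, $P$ is even, and $P'>0$ on $(0,\frac32]$.

For $0<\rho<\frac12$, let $\Xi(\rho)=(\int_\rho^{1/2}t^{2\gamma-2}dt)^{1/2}$. As $\rho\to0$, this is of order $\rho^{\gamma-1/2}$ if $q>3$, and of order $\sqrt{\log(1/\rho)}$ if $q=3$. Thus, for every fixed $C>0$, as $s\to0$,

$$P(s)^{1/q}=o(|s|),\qquad P'(s)=o\big(P(s)^{1-1/q}\big),\qquad|s|\,\Xi\big(CP(s)^{1/q}\big)\to\infty.\tag{3.1}$$

Put $w_\vartheta(t)=J(\cos(t-\vartheta))$. Then $Kw_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $\mathcal I(w_\vartheta)=a/q$. If $0<|\vartheta-\vartheta'|=\rho<\frac12$, periodicity and the mean value theorem give

$$\|w_\vartheta-w_{\vartheta'}\|\ge\Big(\int_\rho^{1/2}\big(\sin^\gamma(t+\rho)-\sin^\gamma t\big)^2dt\Big)^{1/2}\ge c\rho\,\Xi(\rho).\tag{3.2}$$

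*Step 2: estimates on a small sublevel set.* Write $Kw=\varrho(\cos\vartheta,\sin\vartheta)$ with $\varrho\ge0$, and let $s=\varrho\sin\vartheta$. Then

$$f(w)=X+W+P(s),\qquad X=\mathcal I(w)-\mathcal I(\varrho w_\vartheta),\qquad W=a\Big(\frac{\varrho^q-1}q-\frac{\varrho^2-1}2\Big).$$

The subgradient $\varrho^{q-1}\cos(\cdot-\vartheta)$ of $\mathcal I$ at $\varrho w_\vartheta$ is orthogonal to $w-\varrho w_\vartheta\in\ker K$. So (2.1) gives $X\ge c\|w-\varrho w_\vartheta\|^q$. As a function of $\varrho\ge0$, $W$ is nonnegative and coercive, vanishes only at $1$, and has $W''(1)>0$. In particular, $f\ge0$.

Fix a sufficiently small $r_*\in(0,1)$. On the set $\{f\le r_*\}$, the vector $Kw$ is close to $\pm(1,0)$, $\varrho\in[\frac12,\frac32]$, $W$ is comparable to $(\varrho-1)^2$, and

$$\|w-w_\vartheta\|\le Cf(w)^{1/q}.\tag{3.3}$$

Let $w$ belong to this set, let $e\in\partial f(w)$, and put $p=|w|^{q-2}w\in\partial\mathcal I(w)$. Define

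$$e_0=e-P'(s)K^*(0,1)=p-aK^*Kw.$$

By convexity,

$$X\le\langle p,w-\varrho w_\vartheta\rangle=\langle e_0,w-\varrho w_\vartheta\rangle\le C\|e_0\|X^{1/q},$$

so $X\le X^{1-1/q}\le C\|e_0\|$. Also $\langle e_0,w\rangle=qX+a(\varrho^q-\varrho^2)$. It follows that $|\varrho-1|\le C\|e_0\|$, and hence $W^{1-1/q}\le W^{1/2}\le C\|e_0\|$. Therefore

$$(X+W)^{1-1/q}\le C(\|e\|+|P'(s)|).$$

Using the second relation in (3.1) and decreasing $r_*$, we obtain

$$2P(s)\le f(w)\le r_*\quad\Longrightarrow\quad f(w)^{1-1/q}\le C\operatorname{dist}(0,\partial f(w)).\tag{3.4}$$

Moreover, every stationary point in $\{f\le r_*\}$ has $s=0$. Indeed, $e=0$ implies $p\in\operatorname{ran}K^*$, so $X=0$ and $w=\varrho w_\vartheta$. Since $K^*$ is injective, stationarity becomes

$$a(\varrho^{q-1}-\varrho)(\cos\vartheta,\sin\vartheta)+(0,P'(s))=0.$$

As $\cos\vartheta\ne0$, we get $\varrho=1$ and $P'(s)=0$, and thus $s=0$.

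*Step 3: the iteration.* Let $L$ be a Lipschitz constant of $\nabla f_0$, and fix $\alpha_k=\alpha<1/L$. Start from $w^{(0)}=w_{\vartheta_0}$, with $\vartheta_0>0$ small. The constants below do not depend on $\vartheta_0$. Write $r_k=f(w^{(k)})$, and let $s_k,\vartheta_k$ be the coordinates associated with $w^{(k)}$. The descent lemma and the optimality condition of the proximal step give $\lambda_k=1$ and

$$\|d^{(k)}\|^2\le2\alpha(r_k-r_{k+1}),\qquad\operatorname{dist}(0,\partial f(w^{(k+1)}))\le(L+\alpha^{-1})\|d^{(k)}\|.\tag{3.5}$$

Thus $P(s_k)\le r_k\le P(s_0)\le r_*$ and $|s_k|\le s_0$. The steps are small, so $Kw^{(k)}$ stays close to $(1,0)$. Taking $|\vartheta_k|<\pi/2$, we have $|\vartheta_{k+1}-\vartheta_k|\le C\|d^{(k)}\|$ and $|\vartheta_k|\ge|s_k|/2$. By (3.3), the sequence is bounded.

Suppose that its length is finite. It then converges to a fixed point of the continuous FB map, which is a stationary point in $\{f\le r_*\}$. Hence $s_k\to0$ and $\vartheta_k\to0$. Call an index $k$ *low* if $s_k\ne0$ and $r_k\le2P(s_k)$. The index $0$ is low.

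*Step 4: only finitely many indices are low.* Let $k$ be low. By (3.3) and (3.5), for a suitable constant $C$ the number $\rho=CP(s_k)^{1/q}$ satisfies

$$\|w^{(j)}-w_{\vartheta_j}\|\le\rho,\qquad|\vartheta_{j+1}-\vartheta_j|\le\rho\qquad\text{for all }j\ge k.$$

Set $j_0=k$, and let $j_{i+1}$ be the first $j>j_i$ with $|\vartheta_j-\vartheta_{j_i}|\ge\rho$, as long as such an index exists. Each of these moves changes the angle by an amount in $[\rho,2\rho]$. Since $\vartheta_j\to0$, there are at least $(|\vartheta_k|-\rho)/(2\rho)$ moves. By (3.2), each has length at least $c\rho\,\Xi(2\rho)-2\rho$. For small $s_k$, this gives

$$\sum_{j\ge k}\|d^{(j)}\|\ge\frac12\Big(\frac{|s_k|}2-\rho\Big)\big(c\,\Xi(2\rho)-2\big).$$

By (3.1), the right-hand side tends to infinity as $s_k\to0$. So there is a last low index.

*Step 5: the contradiction.* Let $k$ be the last low index. For $j\ge k$, (3.4) and (3.5) give $\|d^{(j)}\|\ge cr_{j+1}^{1-1/q}$. We claim that

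$$\|d^{(j)}\|\le C\big(r_j^{1/q}-r_{j+1}^{1/q}\big).\tag{3.6}$$

If $r_{j+1}>r_j/2$, then $\|d^{(j)}\|\le C(r_j-r_{j+1})r_j^{1/q-1}$, and (3.6) follows by concavity. Otherwise it follows from $\|d^{(j)}\|\le\sqrt{2\alpha r_j}\le Cr_j^{1/q}$. Summing (3.6) and using $s_j\to0$, we find

$$|s_k|\le\|K\|\sum_{j\ge k}\|d^{(j)}\|\le Cr_k^{1/q}\le CP(s_k)^{1/q}.$$

Since $0<|s_k|\le s_0$, this contradicts (3.1) when $\vartheta_0$ is small enough.

*Proof of* (ii). Let $w^{(k)}$ and $d^{(k)}$ be as in (i). Then $d^{(k)}\ne0$, $d^{(k)}\to0$, and $\sum_k\|d^{(k)}\|=\infty$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2\le\mu$. For $\varepsilon_k\in\{-\varepsilon,\varepsilon\}$, define

$$S_k(u,w)=\Big(u-\varepsilon_k\frac{\langle w,d^{(k)}\rangle}{\|d^{(k)}\|},\ w\Big),\qquad D_k=S_k^*S_k.$$

Both $S_k$ and $S_k^{-1}$ have norm at most $1+\varepsilon$, so $D_k\in\mathcal M_\mu$. Minimizing first over $u$ shows that the exact FB point at $(u^{(k)},w^{(k)})$ is

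$$\big(u^{(k)}+\varepsilon_k\|d^{(k)}\|,\ w^{(k+1)}\big).$$

The model and objective values are the same as in (i), so the full step is accepted. Start at $u^{(0)}=0$. Use the positive sign until $u^{(k)}\ge1$, then the negative sign until $u^{(k)}\le0$, and repeat. The sequence $u^{(k)}$ is bounded and does not converge. ∎

### 3.3. Convergence analysis under the KL property on bounded sets.

For a sequence generated by Algorithm 3.1, put

$$\Gamma_k=-h^{(k)}(y^{(k)})>0,\qquad\Delta_k=f(x^{(k)})-f(x^{(k+1)})>0.$$

The following estimates are Hilbert space versions of those used in [6, 7, 9].

**LEMMA 4.** *Suppose that Assumptions 1 and 4 hold and that $\{x^{(k)}\}$ is bounded. Then $\{y^{(k)}\}$ is bounded, and there is $C_1>0$ such that, for all $k$,*

(i) $\|y^{(k)}-x^{(k)}\|+\|x^{(k+1)}-x^{(k)}\|\le C_1\sqrt{\Gamma_k}$;

(ii) $\Gamma_k\le C_1\Delta_k+\bar\epsilon_k$;

(iii) $|f(y^{(k)})-f(x^{(k)})|\le C_1\Gamma_k$, *and $\|e^{(k)}\|\le C_1\sqrt{\Gamma_k}$ for some $e^{(k)}\in\partial f(y^{(k)})$.*

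*Proof.* Let $c_1=1/(2\alpha_{\max}\mu)$. Strong convexity gives

$$h^{(k)}(y)\ge-\Gamma_k+c_1\|y-y^{(k)}\|^2.$$

The left-hand side is nonpositive at $x^{(k)}$ and at $\tilde y^{(k)}$. Together with $\|x^{(k+1)}-x^{(k)}\|\le\|d^{(k)}\|$, this proves (i).

Both $f_0$ and $\nabla f_0$ are bounded along $\{x^{(k)}\}$. Since $f(x^{(k)})$ decreases, $f_1(x^{(k)})$ is bounded above. As $f_1$ has a continuous affine minorant,

$$h^{(k)}(y)\ge-C-C\|y-x^{(k)}\|+c_1\|y-x^{(k)}\|^2.$$

Hence $\Gamma_k$, $y^{(k)}$, and $\tilde y^{(k)}$ are bounded. Let $L>0$ be a Lipschitz constant of $\nabla f_0$ on the convex hull of all the points $x^{(k)},y^{(k)},\tilde y^{(k)}$. For $\lambda\in(0,1]$, the descent lemma and the convexity of $f_1$ give

$$f(x^{(k)}+\lambda d^{(k)})-f(x^{(k)})\le\lambda h^{(k)}(\tilde y^{(k)})-\lambda\Big(c_1-\frac{L\lambda}2\Big)\|d^{(k)}\|^2.\tag{3.7}$$

Thus $\lambda_k\ge\lambda_{\min}:=\min\{1,2\delta c_1/L\}$, and $\Delta_k\ge-\beta\lambda_{\min}h^{(k)}(\tilde y^{(k)})$. Assumption 4 gives $\Gamma_k\le-(1+\frac\tau2)h^{(k)}(\tilde y^{(k)})+\bar\epsilon_k$, which proves (ii).

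Finally, $|f(y^{(k)})-f(x^{(k)})+\Gamma_k|\le C\|y^{(k)}-x^{(k)}\|^2$, and

$$e^{(k)}:=\nabla f_0(y^{(k)})-\nabla f_0(x^{(k)})-\alpha_k^{-1}D_k(y^{(k)}-x^{(k)})\in\partial f(y^{(k)}).$$

So (iii) follows from (i). ∎

We can now prove the main result.

**THEOREM 4.** *Suppose that Assumptions 1–4 hold and that the sequence $\{x^{(k)}\}$ generated by Algorithm 3.1 is bounded in $\mathcal H$. Then*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|<\infty,$$

*the sequence converges in norm to a stationary point $\bar x$, and $f(x^{(k)})\to f(\bar x)$. Boundedness is automatic if $\Phi$ is bounded below and either $g$ is coercive or $N=0$.*

*Proof.* The function $f$ is bounded below on bounded sets, so $f(x^{(k)})$ decreases to some $\bar f\in\mathbb R$. Put $r_k=f(x^{(k)})-\bar f>0$. Apply Theorem 2 to this level and to the bounded set $\{y^{(k)}\}$, obtaining $\sigma$ and $\upsilon$. Consider indices $k$ so large that $\frac32r_k<\upsilon$.

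If $C_1\Gamma_k\le r_k/2$, Lemma 4(iii) gives $f(y^{(k)})-\bar f\in[r_k/2,3r_k/2]$. In that case $C_1\sqrt{\Gamma_k}\ge\|e^{(k)}\|\ge\sigma(r_k/2)$. Otherwise $\Gamma_k>r_k/(2C_1)$. In both cases,

$$\sqrt{\Gamma_k}\ge\hat\sigma(r_k),\qquad\hat\sigma(r):=\min\Big\{\sqrt{\frac r{2C_1}},\ \frac{\sigma(r/2)}{C_1}\Big\}.\tag{3.8}$$

The function $\phi(r)=\int_0^rds/\hat\sigma(s)$ is finite and concave. If $\Gamma_k>2\bar\epsilon_k$, Lemma 4(ii) gives $\Gamma_k\le2C_1\Delta_k$, and hence

$$\sqrt{\Gamma_k}\le\frac{2C_1\Delta_k}{\hat\sigma(r_k)}\le2C_1\big(\phi(r_k)-\phi(r_{k+1})\big).$$

Including the case $\Gamma_k\le2\bar\epsilon_k$, we obtain

$$\sqrt{\Gamma_k}\le2C_1\big(\phi(r_k)-\phi(r_{k+1})\big)+\sqrt{2\bar\epsilon_k}.\tag{3.9}$$

Thus $\sum_k\sqrt{\Gamma_k}<\infty$. By Lemma 4(i), the sequence has finite length, and both $x^{(k)}$ and $y^{(k)}$ converge in norm to some $\bar x$.

The vectors $p^{(k)}=e^{(k)}-\nabla f_0(y^{(k)})\in\partial f_1(y^{(k)})$ converge to $-\nabla f_0(\bar x)$. Since $\partial f_1$ has closed graph, $\bar x$ is stationary. The inequality $f_1(y^{(k)})\le f_1(\bar x)+\langle p^{(k)},y^{(k)}-\bar x\rangle$ and lower semicontinuity give $f(y^{(k)})\to f(\bar x)$. By Lemma 4(iii), $\bar f=f(\bar x)$.

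Under the conditions of the last assertion, $f$ is coercive by Lemma 1, so any sequence with decreasing values is bounded. ∎

Taking $T=\emptyset$ and $m=0$ recovers [8, Theorem 8(ii)]. Rates follow from (3.8) by standard arguments [1, 12].

**THEOREM 5.** *Suppose that the hypotheses of Theorem 4 hold with $\bar\epsilon_k\equiv0$, and let $r_k$, $\sigma$, and $\phi$ be as in its proof. Then*

$$r_k=o(1/k),\qquad\|x^{(k)}-\bar x\|=\mathcal O(\phi(r_k)).$$

*If, in addition, one can take $\sigma(r)=cr^\theta$ with $\theta\in[0,1)$, then*

(i) *for $\theta\le\frac12$, both $r_k$ and $\|x^{(k)}-\bar x\|$ converge to zero R-linearly;*

(ii) *for $\theta>\frac12$, we have $r_k=\mathcal O\big(k^{-\frac1{2\theta-1}}\big)$ and $\|x^{(k)}-\bar x\|=\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.*

*Proof.* The bound on the iterates follows by summing (3.9). For large $k$, Lemma 4(ii) and (3.8) give $C_1\Delta_k\ge\hat\sigma(r_k)^2$. Since $\phi(r)\ge r/\hat\sigma(r)$,

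$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac{\Delta_k}{r_k^2}\ge\frac1{C_1\phi(r_k)^2}\to\infty.$$

Hence $r_k=o(1/k)$. In case (i), we have $\Delta_k\ge cr_k$ and $\phi(r)=\mathcal O(\sqrt r)$. In case (ii), we have $\phi(r)=\mathcal O(r^{1-\theta})$ and

$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}\Delta_k\ge c.$$

The stated rates follow. ∎

**REMARK 1.** If $T=\emptyset$ and $\Phi$ is analytic, the function $b$ in the proof of Theorem 2 is globally subanalytic, and hence comparable to a power near $0$. One then obtains linear or polynomial rates, as in [8, Theorem 9]. For general $T$, integration introduces logarithms, and we do not claim that $\sigma$ can be taken to be a power.

## 4. Application to image deblurring with Cauchy noise.

We consider a semidiscrete variant of the model of [17] used in [8]. The image consists of a pixel-based component $u\in\mathbb R^N$ and a sparse component $w\in L^2(T)$, where $T=(0,1)^2$. Let $o\in\mathbb R^m$ be the data, $H$ a blurring matrix, and $\kappa_i$ a Gaussian point spread function centered at the $i$th detector. Define

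$$f_0(u,w)=\sum_{i=1}^m\log\Big(\gamma_0^2+\Big((Hu)_i+\int_T\kappa_iw\,dt-o_i\Big)^2\Big),$$

$$f_1(u,w)=\rho_0\operatorname{TV}(u)+\iota_{[0,1]^N}(u)+\int_T\big(\rho_1|w|+\rho_2|w|^q+\iota_{[0,\infty)}(w)\big)\,dt.$$

Here TV is the discrete total variation, $\gamma_0,\rho_2>0$, $\rho_0,\rho_1\ge0$, and $q\in[2,3)$ is rational.

The fidelity term is analytic and bounded below, the kernels are restricted analytic functions, and $g$ and $\psi$ are semialgebraic. The term $\rho_2|\xi|^q$ gives (2.1), and $g$ is coercive. Thus Theorem 4 applies to every run that satisfies Assumption 4, from any feasible starting point.

The inexactness criterion also permits adaptive discretization. Replace the $L^2$ component of $y^{(k)}$ by its averages on a dyadic grid. These averages converge in $L^2$ as the grid is refined, and by Jensen's inequality they do not increase $f_1$. Their model values therefore converge to $h^{(k)}(y^{(k)})<0$. For every $\tau>0$, step 2 of Algorithm 3.1 can consequently be satisfied by a piecewise constant function with $\epsilon_k=-\frac\tau2h^{(k)}(\tilde y^{(k)})$. Theorem 4 gives convergence even when the grids are refined indefinitely, so that the iterates lie in no fixed finite-dimensional space.

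## 5. Conclusions.

We have extended the finite-length theorem for VMILA from $\mathbb R^N$ to the class (1.2) on $\mathbb R^N\times L^2$, under Assumptions 1–4. The proof derives a KL inequality on bounded sets from a finite-dimensional partial FB envelope. For the integrands $|\xi|^q/q$ with rational $q>1$, the conclusion holds for all admissible data exactly when $2\le q<3$.

The analysis uses finitely many measurements and a pointwise regularizer on the function variable. It does not cover infinite-rank forward operators or the total variation of $w$. We also leave open the endpoint $q=3$ when $\Phi$ is required to be analytic.
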